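# Where an envelope in semi-infinite programming can be infinitely curved

Claude

*Autonomous unpublished manuscript*

Kawasaki's second-order necessary condition for semi-infinite programming contains a term that measures the curvature of the envelope of the constraints. It gives no information in a direction where that term is infinite. We ask on which sets this can happen. For a bounded σ-compact set of pairs (point, direction), we show that some sup-type function has second-order directional derivative $+\infty$ on the whole set if and only if no continuous martingale moves along the set. When all directions are prescribed over a bounded σ-compact set of σ-finite length, it is enough to test $C^2$ curves, and the answer is the same for the upper derivative used by Kawasaki. Curves do not suffice for certain planar sets of Hausdorff dimension arbitrarily close to one.

## 1. Introduction

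Let $T$ be a compact metric space, and let $g$, $g_x$ and $g_{xx}$ be continuous on $\mathbb R^n\times T$. We call $S(x):=\max_{t\in T}g(x,t)$ a *sup-type function*. Its graph is the envelope that bounds the feasible set of

$$\text{(SIP)}\qquad \text{minimize } f(x,r)\quad\text{subject to}\quad g(x,t)\le r\quad\forall t\in T,$$

where $f$ is of class $C^2$. As in [10], $\overline S''(x;y)$ and $\underline S''(x;y)$ denote the upper and lower limits of

$$\{S(x+sy)-S(x)-sS'(x;y)\}/s^2\qquad(s\to+0).$$

We write $S''(x;y)=+\infty$ when both are infinite.

Kawasaki [9] expressed $\overline S''(x;y)$ as the maximum over $t$ of $\frac12y^Tg_{xx}(x,t)y+E(t;y)$, with an explicit envelope term $E$. His necessary condition [10, Theorem 3.1] covers a critical direction tangent to the envelope only if $\overline S''(x;y)<+\infty$. This suggests a question: *for which sets of pairs $(x,y)$ can the constraints be chosen so that the envelope is infinitely curved at all of them?* When all directions are prescribed, this amounts to asking where the first-order conditions can be made sufficient for every objective function (Corollary 4.1).

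Later second-order theory, e.g. [4, 13], examines a given problem at a given point. By Alexandrov's theorem [3], the points in our question form a null set. Zamfirescu [18] for curves, and Adiprasito [1] in general, proved that typical convex surfaces have points of infinite curvature in all directions. These results do not say which sets of such points are possible.

More is known at first order. Zajíček [17] and Pavlica [15] described the sets where a convex function is not differentiable. Alberti and Marchese [2] showed that Lipschitz curves determine the directions in which Lipschitz functions are differentiable almost everywhere with respect to a measure. Their work is the closest model for ours, and it makes $C^2$ curves the expected obstruction here.

The purpose of this paper is to show that the true obstruction is a continuous martingale. Theorem 4.1 proves this for bounded σ-compact sets. Theorem 5.1 recovers the criterion by curves for thin sets, and Theorem 6.1 shows that it fails in general. Convex functions of martingales have long been studied, see [5], and Nguyen [14] derived Alexandrov's theorem from Brownian motion. Our martingales may be degenerate and may live on null sets. The main difficulty is to pass from their paths to the straight lines in the definition of $S''$.

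We write $\mathbb S$ for the unit sphere, $|K|$ for Lebesgue measure, $D^2u$ for the Hessian and $A:B$ for $\operatorname{tr}(AB)$. The projection of $Z\subset\mathbb R^n\times\mathbb S$ to $\mathbb R^n$ is $\operatorname{pr}Z$.

## 2. Preliminary results

**Definition 2.1.** Let $a$ be a positive semidefinite matrix. The pair $(x,a)$ *meets* $Z\subset\mathbb R^n\times\mathbb S$ if $(x,y)\in Z$ for some $y$ in the range of $a$.

A vector $y$ lies in the range of $a$ exactly when $yy^T\le ja$ for some integer $j$. Hence the pairs that meet a σ-compact set form a σ-compact set.

For a continuous local martingale $M=(M_\tau)$ in $\mathbb R^n$, let $\langle M\rangle$ be its matrix of covariations. We put $q:=\operatorname{tr}\langle M\rangle$ and write $d\langle M\rangle_\tau=a_\tau\,dq_\tau$. The range of $a_\tau$ consists of the directions in which $M$ moves at time $\tau$.

**Definition 2.2.** An *equilibrium* is a pair $(a,m)$, where $m$ is a Radon measure on $\mathbb R^n$, $a$ is a bounded Borel field of positive semidefinite matrices, and $\int a:D^2\varphi\,dm=0$ for all $\varphi\in C_c^2(\mathbb R^n)$.

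Taking $\varphi=\chi u$ with $\chi\in C_c^\infty$ and $u\in C^2$, we obtain

$$\int\chi\;a:D^2u\,dm\le C_\chi\sup_{\operatorname{supp}\chi}(|u|+|\nabla u|).\tag{2.1}$$

**Definition 2.3.** A set $N$ is *curve-null* if $|c^{-1}(N)|=0$ for every $C^2$ curve $c$ with nowhere vanishing derivative.

**Lemma 2.1** (Reduction to convex functions). *Let $S$ be a sup-type function and $B$ a closed ball. There is a Lipschitz convex function $\Phi$ on $\mathbb R^n$ such that $\Phi-S$ is smooth near $B$ and the domain of the conjugate $\Phi^*$ has interior points.*

*Proof.* On a larger ball $B'$, the function $G=S+\rho|x|^2$ is convex for large $\rho$, and it is Lipschitz with some constant $L$. Put $\Phi(x)=\inf_{z\in B'}\{G(z)+L|x-z|\}+\sqrt{1+|x|^2}$. ∎

On $B$, each of $\underline S''$ and $\overline S''$ is therefore finite exactly where the corresponding derivative of $\Phi$ is finite.

**Lemma 2.2** (Curves). *If a sup-type function satisfies $\overline S''(x;y)=+\infty$ for all $x\in N$ and $y\ne0$, then $N$ is curve-null.*

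*Proof.* Locally, $S\circ c$ is a maximum of functions with uniformly bounded second derivatives. So it is semiconvex and has a second-order expansion at almost every $s_0$. Since $S$ is locally Lipschitz, $S(c(s_0)+sc'(s_0))=S(c(s_0+s))+O(s^2)$. Hence $\overline S''(c(s_0);c'(s_0))<+\infty$. ∎

## 3. Necessary condition for an infinite envelope

We need a convex smoothing that retains the curvature along every single line. We use the logarithmic Laplace transform, whose Hessian is a covariance matrix, as in Klartag [12]. The comparison of a log-concave density with one of its level sets is also a standard device.

**Lemma 3.1** (Smoothing). *Let $\Phi$ be as in Lemma 2.1, with Lipschitz constant $L$. For $h>0$ put*

$$\Phi_h(x):=h\log\int\exp\{(p\cdot x-\Phi^*(p))/h\}\,dp.$$

*Then $\Phi_h$ is smooth and convex, and $|\nabla\Phi_h|\le L$. There is $c_n>0$, depending only on $n$, such that*

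$$\liminf_{h\to+0}\,y^TD^2\Phi_h(x)y\ \ge\ c_n\,\underline\Phi''(x;y)\qquad\text{for all }x,y.\tag{3.1}$$

*Proof.* The function $\Phi^*$ is bounded below, and its domain lies in $\{|p|\le L\}$. Fix $x$ and put

$$V(p):=\{\Phi^*(p)-p\cdot x+\Phi(x)\}/h.$$

This function is convex and nonnegative, and it vanishes on $\partial\Phi(x)$. Let $P$ be the probability measure with density proportional to $e^{-V}$. Then $\nabla\Phi_h(x)$ is the mean of $P$, and $hD^2\Phi_h(x)$ is its covariance. This proves the first assertions.

Choose $p_0\in\partial\Phi(x)$ with $p_0\cdot y=\Phi'(x;y)$. The set $K:=\{V\le1\}$ is a convex body, and $\{V\le\rho\}\subset p_0+\rho(K-p_0)$ for $\rho\ge1$. Therefore

$$\int e^{-V}=\int_0^\infty|\{V\le\rho\}|\,e^{-\rho}\,d\rho\le(1+n!)|K|.$$

Let $w$ be the oscillation of $p\cdot y$ on $K$. Shrink $K$ by the factor $1/4$ towards a maximizer of $p\cdot y$, and also towards a minimizer. Each of the two copies has $P$-measure at least $\kappa:=4^{-n}/(e(1+n!))$. The values of $p\cdot y$ on them differ by at least $w/2$. Hence

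$$y^TD^2\Phi_h(x)y\ge\kappa^2w^2/(4h).\tag{3.2}$$

Suppose now that $R(s):=\Phi(x+sy)-\Phi(x)-s\Phi'(x;y)\ge h$. Take $p_1\in\partial\Phi(x+sy)$ and put $d:=s(p_1-p_0)\cdot y$. Fenchel's equality gives $hV(p_1)=d-R(s)$. Thus $d\ge h$ and $V(p_1)\le d/h$. By convexity, $p_0+(h/d)(p_1-p_0)\in K$, so $w\ge h/s$.

If $0<\lambda<\underline\Phi''(x;y)$, then $s=\sqrt{h/\lambda}$ satisfies $R(s)\ge h$ for small $h$. The right side of (3.2) is then at least $\kappa^2\lambda/4$. ∎

**Theorem 3.1** (Finite curvature along martingales). *Let $S$ be a sup-type function.*

(1) *For every equilibrium $(a,m)$ and $m$-almost every $x$, we have $\underline S''(x;y)<+\infty$ for all $y$ in the range of $a(x)$.*

(2) *For every continuous local martingale $M$, almost surely and for $dq$-almost every $\tau$, we have $\underline S''(M_\tau;y)<+\infty$ for all $y$ in the range of $a_\tau$.*

*Proof.* Let $B$ be the ball of radius $\rho$ about $0$, and take $\Phi$ from Lemma 2.1.

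(1) Choose $\chi\ge0$ with $\chi=1$ on $B$, and apply (2.1) to $\Phi_h-\Phi_h(0)$. This bounds $\int_Ba:D^2\Phi_h\,dm$ independently of $h$. By Fatou's lemma,

$$\liminf_{j\to\infty}a(x):D^2\Phi_{1/j}(x)<+\infty\quad\text{for $m$-almost every }x\in B.$$

If $y$ is in the range of $a(x)$, then $yy^T$ is bounded by a multiple of $a(x)$. So (3.1) gives $\underline\Phi''(x;y)<+\infty$.

(2) Let $\tau_B$ be the exit time from the interior of $B$. Itô's formula gives

$$\mathbb E\int_0^{\tau_B}a_\tau:D^2\Phi_h(M_\tau)\,dq_\tau\le4L\rho.$$

We apply Fatou's lemma and (3.1) as before.

In both cases we finish by letting $\rho\to\infty$ through the integers. ∎

## 4. Sufficient condition for an infinite envelope

We use the familiar duality between subsolutions and invariant measures, compare [8]. We then sum a series, as in Evans' construction of a potential that is infinite on a polar set.

Let $Q$ be an open cube of side $\ell$. "Periodic" refers to the lattice $\ell\mathbb Z^n$, and $\mathbb T:=\mathbb R^n/\ell\mathbb Z^n$.

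**Lemma 4.1** (Alternative). *Let $Z\subset Q\times\mathbb S$ be compact. At least one of the following holds.*

(α) *For every $\varepsilon>0$ there is a smooth periodic $u$ with $D^2u\ge-\varepsilon I$ everywhere and $y^TD^2u(x)y\ge1$ on $Z$.*

(β) *There is a periodic equilibrium $(a,m)$ with $\operatorname{tr}a=1$ and $m(\mathbb T)=1$ such that $W:=\{x;\ (x,a(x))\text{ meets }Z\}$ has positive $m$-measure.*

*Proof.* Suppose that (α) fails for some $\varepsilon\in(0,1)$. In $C(\mathbb T\times\mathbb S)$, the subspace of functions $y^TD^2u(x)y$ then misses the open convex set

$$O:=\{\varphi;\ \varphi>-\varepsilon\text{ everywhere},\ \varphi>1\text{ on }Z\}.$$

By separation, some measure $\mu$ annihilates the subspace and is positive on $O$. Adding a nonnegative function preserves $O$, so $\mu\ge0$. We normalize $\mu$ to have mass one.

If $\mu(Z)=0$, there is a continuous $\eta\ge0$ with $\eta=1$ on $Z$ and $\int\eta\,d\mu<\varepsilon/4$. Then $2\eta-\varepsilon/2$ belongs to $O$ and has negative integral, a contradiction. Hence $\mu(Z)>0$.

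Disintegrate $\mu=m(dx)\mu_x(dy)$ and put $a(x):=\int yy^T\mu_x(dy)$. Periodizing test functions shows that $(a,m)$ lifts to an equilibrium on $\mathbb R^n$. Each $\mu_x$ is concentrated on the range of $a(x)$, so $m(W)>0$. ∎

**Lemma 4.2.** *In case* (β) *there is a continuous local martingale for which, with positive probability, $(M_\tau,a_\tau)$ meets $Z$ on a set of times of positive $dq$-measure.*

*Proof.* We use the superposition principle [16, Theorem 2.5] in the following form. Let $\mathcal L$ be a diffusion operator on $\mathbb R^d$ with bounded Borel coefficients, and let $\nu$ be a probability measure with $\mathcal L^*\nu=0$. Then the martingale problem for $\mathcal L$ has a continuous solution on $[0,1]$ all of whose time marginals equal $\nu$.

Embed $\mathbb T$ in $\mathbb R^{2n}$ as a product of circles. By the chain rule, $\frac12a:D^2$ becomes such an operator, with coefficients extended by zero off the torus. We apply the principle to the image of $m$. The solution stays on the torus, and we lift it continuously to a process $M$ in $\mathbb R^n$.

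Locally, $x_i$ and $x_ix_j$ agree with smooth periodic functions. Hence $M$ is a local martingale with $d\langle M\rangle_\tau=a(M_\tau)\,d\tau$. Its expected time in $W+\ell\mathbb Z^n$ is $m(W)>0$. Some lattice translate of $M$, stopped at time $1$, has the required property. ∎

**Theorem 4.1** (Characterization). *For a bounded σ-compact set $Z\subset\mathbb R^n\times\mathbb S$, the following are equivalent.*

(i) *Some sup-type function satisfies $S''(x;y)=+\infty$ for all $(x,y)\in Z$.*

(ii) *For every continuous local martingale, almost surely, $(M_\tau,a_\tau)$ meets $Z$ only on a $dq$-null set of times.*

(iii) *For every equilibrium, $(x,a(x))$ meets $Z$ only on an $m$-null set.*

*In that case we can take $g$ affine in $x$, and $T$ a ball whose interior contains $\operatorname{pr}Z$, so that $S$ is $C^1$ on $\operatorname{int}T$ and*

$$\lim_{s\to+0,\ y'\to y}\{S(x+sy')-S(x)-s\nabla S(x)\cdot y'\}/s^2=+\infty\qquad\forall(x,y)\in Z.\tag{4.1}$$

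*If $Z$ is compact, $S$ can also be taken smooth on $\operatorname{int}T\setminus\operatorname{pr}Z$.*

*Proof.* By Theorem 3.1, (i) implies (ii) and (iii).

Assume (ii) or (iii). Take $Q\supset\operatorname{pr}Z$ and compact sets $Z_k\uparrow Z$, with $Z_k=Z$ if $Z$ is compact. Case (β) is excluded for each $Z_k$, either directly or by Lemma 4.2. So (α) holds.

Let $u$ be as in (α), normalized by $u(0)=0$. On a line parallel to the $i$-th axis, $\partial_iu$ has a zero in each period and has derivative at least $-\varepsilon$. Thus $|\partial_iu|\le\varepsilon\ell$ and $\|u\|_{C^1}\le C\varepsilon$.

Fix a cutoff $\chi_k\in C_c^\infty(Q)$ with values in $[0,1]$, equal to $1$ near $\operatorname{pr}Z_k$ and supported within distance $1/k$ of it. For $\varepsilon$ small enough, $w_k:=\chi_ku$ satisfies

$$\|w_k\|_{C^1}\le2^{-k},\qquad D^2w_k\ge-2^{-k}I,\qquad y^TD^2w_k(x)y\ge1\ \text{ on }Z_k.$$

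The function

$$\Phi:=\sum_{k\ge1}\bigl(w_k+2^{-k-1}|x|^2\bigr)$$

is $C^1$, and each summand is smooth and convex. So the first-order Taylor remainder of $\Phi$ is at least that of any partial sum. A pair $(x,y)\in Z$ belongs to all but finitely many $Z_k$, and each such $k$ contributes at least $1/2$ to the lower limit in (4.1). Hence $\Phi$ satisfies (4.1). If $Z$ is compact, $\sum w_k$ is locally finite off $\operatorname{pr}Z$.

Finally, let $T\supset Q$ be a closed ball and put $g(x,t):=\Phi(t)+\nabla\Phi(t)\cdot(x-t)$. Then $S=\Phi$ on $T$. ∎

**Corollary 4.1** (All directions). *For a bounded σ-compact set $N\subset\mathbb R^n$, the following are equivalent.*

(a) *Some sup-type function satisfies $S''(x;y)=+\infty$ for all $x\in N$ and $y\ne0$.*

(b) *Every continuous local martingale satisfies $\int1_N(M_\tau)\,dq_\tau=0$ almost surely.*

(c) *Every equilibrium satisfies $\int_N\operatorname{tr}a\,dm=0$.*

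(d) *There is $g$ such that, for every $f\in C^2$, each Karush–Kuhn–Tucker point $(x,S(x))$ of* (SIP) *with $x\in N$ and multipliers not all zero is a strict local minimizer.*

*Proof.* The equivalence of (a), (b) and (c) is Theorem 4.1 with $Z=N\times\mathbb S$.

Assume (a), and take $S$ satisfying (4.1). By compactness of $\mathbb S$, the remainder $R(z):=S(x+z)-S(x)-\nabla S(x)\cdot z$ satisfies $R(z)/|z|^2\to+\infty$ as $z\to0$, for each $x\in N$. At a point as in (d), all active gradients equal $\nabla S(x)$. So $f_r=\lambda>0$ and $f_x=-\lambda\nabla S(x)$ there. Nearby, $f$ is strictly increasing in $r$, and

$$f(x+z,S(x+z))=f(x,S(x))+\lambda R(z)+O(|z|^2).$$

This proves (d).

Assume (d). Given $x\in N$ and $y\neq0$, choose an active gradient $p=g_x(x,t)$ with $p\cdot y=S'(x;y)$. Apply (d) to $f(z,r)=r-p\cdot z-\Lambda|z-x|^2$. We obtain $\underline S''(x;y)\ge\Lambda|y|^2$ for every $\Lambda$. ∎

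## 5. Thin sets

For thin sets, curves are the only obstruction. The proof shows that an equilibrium can charge a graph only along $C^2$ pieces. This is a local relative of the theorem in [6] that a function of one-dimensional Brownian motion is a semimartingale only if it is a difference of convex functions.

**Theorem 5.1** (Criterion by curves). *Let $N\subset\mathbb R^n$ be bounded and σ-compact. Assume that, for each $i$, almost every hyperplane $x_i=\mathrm{const}$ meets $N$ in a countable set. Then conditions* (a)–(d) *are equivalent to each of the following.*

(e) *Some sup-type function satisfies $\overline S''(x;y)=+\infty$ for all $x\in N$ and $y\ne0$.*

(f) *$N$ is curve-null.*

The assumption on hyperplanes holds whenever $N$ has σ-finite length, by Eilenberg's inequality [7, 2.10.25].

*Proof.* Clearly (a) implies (e), and (e) implies (f) by Lemma 2.2. Assume (f), let $(a,m)$ be an equilibrium, and put $\mu:=a_{11}m$. We show that $\mu(N)=0$. The same argument for the other diagonal entries then gives (c). Write $x=(x_1,x')$.

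*Step 1.* Apply (2.1) to $u=u(x_1)$ with $u''=\eta\ge0$ and $u(0)=u'(0)=0$. This gives $\int\chi(x)\eta(x_1)\,d\mu\le C\int\eta$. Hence

$$\mu(F\times\mathbb R^{n-1})=0\quad\text{whenever }|F|=0.\tag{5.1}$$

For $n=1$ the proof is complete. Otherwise, suppose that $\mu(N)>0$. By (5.1) we may discard the exceptional hyperplanes. A Borel set with countable sections is a countable union of Borel graphs [11, Theorem 18.10]. So some compact graph $K\subset N$ over the $x_1$-axis has $\mu(K)>0$. Its defining function is continuous. We extend it to a continuous $\phi:I\to\mathbb R^{n-1}$, where $I$ is a compact interval and $K\subset\operatorname{int}I\times\mathbb R^{n-1}$.

*Step 2.* For small $\varepsilon,\delta>0$, put $\rho(z):=\sqrt{\delta^2+|z|^2}$. Let $\psi_\delta$ minimize

$$\int_I\Bigl\{\frac\varepsilon2|\psi'|^2+\rho(\psi-\phi)\Bigr\}\qquad\text{over }\psi\in H^1(I;\mathbb R^{n-1}).$$

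Projection onto a ball containing $\phi(I)$ does not increase either term, so we may assume $|\psi_\delta|\le\max|\phi|$. The Euler equation is

$$\varepsilon\psi_\delta''=-\nabla\rho(\phi-\psi_\delta).$$

Thus $\psi_\delta\in C^2$ and $|\psi_\delta''|\le1/\varepsilon$. Interpolation gives $|\psi_\delta'|\le C\varepsilon^{-1/2}$.

Put $u(x):=\varepsilon\rho(x'-\psi_\delta(x_1))$. Then $|u|+|\nabla u|\le C\sqrt\varepsilon$ on bounded sets. Since $\rho$ is convex, the chain rule gives

$$a:D^2u\ \ge\ a_{11}\,\nabla\rho(x'-\psi_\delta)\cdot\nabla\rho(\phi-\psi_\delta).$$

The scalar product is at least $-1$ everywhere, and it equals $|\nabla\rho(\phi-\psi_\delta)|^2$ on $K$. Take a cutoff $0\le\chi\le1$ supported in $\operatorname{int}I\times\mathbb R^{n-1}$ with $\chi=1$ on $K$. By (2.1),

$$\int_K|\nabla\rho(\phi-\psi_\delta)|^2\,d\mu\le\mu(\operatorname{supp}\chi\setminus K)+C_\chi\sqrt\varepsilon.\tag{5.2}$$

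*Step 3.* Fix $\varepsilon$. Along a sequence $\delta\to0$, the functions $\psi_\delta$ converge uniformly to some $\psi\in C^{1,1}$. Outside a set of arbitrarily small measure, $\psi$ agrees with a $C^2$ function [7, 3.1.15]. By (f) and (5.1), the graph of $\psi$ therefore meets $K$ in a $\mu$-null set.

Off that graph, the integrand in (5.2) tends to $1$. So the left side tends to $\mu(K)$. Letting $\varepsilon\to0$, and then shrinking $\operatorname{supp}\chi$ to $K$, we obtain $\mu(K)=0$. This is a contradiction. ∎

## 6. A set that curves do not detect

Fix an integer $b\ge5$ and put $\alpha:=b^2-1$. Let $N\subset\mathbb R^2$ be the union, over all choices of signs, of the graphs over $[0,1]$ of the $C^1$ functions

$$\gamma(\xi)=\sum_{k\ge1}\pm\,\alpha^{-k}(2+\sin b^k\xi).$$

This set is compact. It can be covered by $O((2\alpha)^k)$ squares of side $\alpha^{-k}$. So its Hausdorff dimension is at most $1+\log2/\log\alpha$, which tends to $1$ as $b\to\infty$.

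We use two estimates. If two sign sequences first differ at index $j$, then the one with the plus sign there gives the larger function, and

$$\alpha^{-j}<|\gamma-\tilde\gamma|<7\alpha^{-j}.\tag{6.1}$$

Splitting the differentiated series at index $k$ gives

$$|\gamma'(\xi)-\gamma'(\xi_0)|\le C(b/\alpha)^k\qquad\text{if }|\xi-\xi_0|\le2b^{1-k}.\tag{6.2}$$

**Theorem 6.1** (Curves do not suffice). *The set $N$ is curve-null. Nevertheless, for every sup-type function on $\mathbb R^2$ there are $x\in N$ and $y\ne0$ with $\overline S''(x;y)<+\infty$.*

*Proof.* *Step 1: $N$ is curve-null.* Suppose that $s_0\in c^{-1}(N)$ is a density point of this set. Let $\gamma$ be the graph through $c(s_0)$, and put $\Delta:=c_2-\gamma\circ c_1$. By (6.1),

$$|\Delta(s)|\notin[7\alpha^{-j},8\alpha^{-j}]\qquad\text{for all }j\ge1,\text{ whenever }c(s)\in N.\tag{6.3}$$

If $\Delta'(s_0)\neq0$, this contradicts density. Otherwise we can reparametrize $c$ as a $C^2$ graph $(\xi,\zeta(\xi))$ tangent to $\gamma$ at $\xi_0$. By (6.2), $|\Delta'|\le C(b/\alpha)^k$ on $I_k:=\{|\xi-\xi_0|\le3\pi b^{-k}\}$.

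Choose a point within $\pi b^{-k}$ of $\xi_0$ where $\sin b^k\xi=1$. Take the fourth central difference there, with step $\pi b^{-k}$. This operation multiplies $\sin b^j\xi$ by $16\sin^4(\pi b^{j-k}/2)$. For $\gamma$, the result has modulus at least

$$\Bigl(16-\frac{\pi^4}{\alpha}-\frac{16}{\alpha-1}\Bigr)\alpha^{-k}\ge11\alpha^{-k}.$$

For $\zeta$ it is $O(b^{-2k})=o(\alpha^{-k})$. Hence $\max_{I_k}|\Delta|\ge\frac{10}{16}\alpha^{-k}\ge8\alpha^{-k-1}$ for large $k$.

So $|\Delta|$ crosses the interval in (6.3) with $j=k+1$. By the bound on $\Delta'$, the crossing takes a fixed proportion of $I_k$. This again contradicts density.

*Step 2: a measure on the parameters.* For $\theta\in[0,1)$, let $r_k(\theta)$ be $+1$ or $-1$ according as the $k$-th binary digit of $\theta$ is $1$ or $0$. Let $\gamma(\xi,\theta)$ have the signs $r_k(\theta)$. It is increasing and right-continuous in $\theta$. Put $v:=(1,\gamma_\xi)$.

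For a smooth convex $F$, write $F_2$ for its second partial derivative $\partial F/\partial x_2$, and define

$$\nu_F:=v^TD^2F(\xi,\gamma)v\;d\xi\,d\theta+d\xi\otimes d_\theta\bigl[F_2(\xi,\gamma(\xi,\theta))\bigr].$$

This measure is nonnegative. It does not change when an affine function is added to $F$.

Let $J$ be a dyadic interval of length $2^{-k}$. Suppose that $|F_2(\xi,\cdot)|\le\beta(\xi)$ on the convex hull of $\gamma(\xi,J)$. We claim that, for $0\le\varphi\in C_c^2(\mathbb R)$,

$$\Bigl|\int_J\!\int\bigl\{\varphi\,v^TD^2F(\xi,\gamma)v-\varphi''F(\xi,\gamma)\bigr\}\,d\xi\,d\theta\Bigr|\le C\Bigl(\frac{b^2}{2\alpha}\Bigr)^k\int\varphi\beta\,d\xi.\tag{6.4}$$

To see this, replace $\gamma$ by a partial sum of order greater than $k$. That sum is an average of $\gamma$ over dyadic subintervals, so it is monotone in $\theta$ and stays in the same convex hull. Integration by parts turns the left side into $|\iint\varphi F_2\gamma_{\xi\xi}|$.

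The $j$-th term of $\gamma_{\xi\xi}$ is $r_j(\theta)$ times a function of $\xi$ bounded by $(b^2/\alpha)^j$. Since $F_2(\xi,\gamma)$ is monotone in $\theta$,

$$\Bigl|\int_JF_2\,r_j\,d\theta\Bigr|\le2\beta(\xi)\min(2^{-k},2^{-j}).$$

We sum over $j$, using $1<b^2/\alpha<2$. The partial sums converge in $C^1$ with respect to $\xi$, and (6.4) follows.

Now take $\Phi$ from Lemma 2.1 for a ball containing $N$, and let $F$ run through its mollifications. By (6.4) with $k=0$ and the Lipschitz bound, the measures $\nu_F$ are locally uniformly bounded. A subsequence converges weakly to a Radon measure $\nu$. Put

$$R_k:=\{|\xi-\xi_0|\le b^{1-k},\ |\theta-\theta_0|\le2^{-k}\}.$$

Both sides decrease with $k$, so Vitali's covering argument gives the weak maximal inequality for these rectangles. Hence for almost every $(\xi_0,\theta_0)\in(0,1)^2$ there is $C_0$ with

$$\nu(R_k)\le C_0(2b)^{-k}\qquad\text{for all }k\ge1.\tag{6.5}$$

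Fix such a point. Put $x:=(\xi_0,\gamma(\xi_0,\theta_0))$ and $y:=v(\xi_0,\theta_0)$.

*Step 3: the second difference at $x$.* Put $H_F(s):=F(x+sy)+F(x-sy)-2F(x)$. In this step $C$ and $C_1$ depend only on $b$.

Subtract from $F$ its tangent plane at $x$, so that $F\ge0$. Let $l$ be the tangent line of $\gamma(\cdot,\theta_0)$ at $\xi_0$, and put $\psi(\xi):=F(\xi,l(\xi))$. Let $s:=b^{-k}$ and $I:=[\xi_0-bs,\xi_0+bs]$, and let $J\ni\theta_0$ be dyadic of length $2^{-k}$. By (6.1) and (6.2), $|\gamma-l|\le C_1\alpha^{-k}$ on $I\times J$.

Take $\Lambda\ge C_1$ and an integer $j$ with $\alpha^j\ge\Lambda+C_1$. For large $k$, put $\theta_\pm:=\theta_0\pm2^{j-k}$. By (6.1), the interval from $\gamma(\xi,\theta_-)$ to $\gamma(\xi,\theta_+)$ contains both points $l(\xi)\pm\Lambda\alpha^{-k}$ when $\xi\in I$. Let $\omega(\xi)$ be the increment of $F_2(\xi,\cdot)$ over this interval. Then $\int_I\omega\le\nu_F(R_{k-j})$.

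Since $F\ge0$ and $F$ is convex,

$$F_2(\xi,l+\Lambda\alpha^{-k})\ge-\alpha^k\psi/\Lambda,\qquad F_2(\xi,l-\Lambda\alpha^{-k})\le\alpha^k\psi/\Lambda.$$

Between these two points we therefore have $|F_2|\le\beta:=\omega+\alpha^k\psi/\Lambda$. In particular, $|F(\xi,\gamma)-\psi|\le C_1\alpha^{-k}\beta$ on $I\times J$.

Choose $\varphi\in C_c^2(I)$ with $(s-|\xi-\xi_0|)_+\le\varphi\le Cs$ and $|\varphi''|\le C/s$. As $\psi$ is convex, $H_F(s)\le\int\varphi\psi''=\int\varphi''\psi$. Replace $\psi$ by the mean of $F(\xi,\gamma)$ over $J$, and apply (6.4). This gives

$$H_F(s)\le C(2/b)^k\nu_F(I\times J)+C(b/\alpha)^k\int_I\beta .$$

On $I$ we have $\psi\le H_F(bs)$, and also $b/\alpha\le2/b$. Consequently

$$H_F(b^{-k})\le C(2/b)^k\nu_F(R_{k-j})+\frac C\Lambda H_F(b^{1-k}).$$

Pass to the limit $F\to\Phi$ and use (6.5). For large $k$, the numbers $d_k:=b^{2k}H_\Phi(b^{-k})$ satisfy

$$d_k\le CC_0(2b)^j+\frac{Cb^2}\Lambda\,d_{k-1}.$$

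With $\Lambda\ge2Cb^2$, they are bounded. Since $H_\Phi$ is nondecreasing, $H_\Phi(s)=O(s^2)$. Finally, convexity gives $\Phi(x+sy)-\Phi(x)-s\Phi'(x;y)\le H_\Phi(s)$. Hence $\overline S''(x;y)<+\infty$. ∎

## 7. Concluding remark

Each graph in the set $N$ of Section 6 is curve-null and has finite length. By Theorem 5.1, each of them carries an envelope that is infinitely curved in all directions. Their union does not. By Corollary 4.1, some continuous local martingale accumulates quadratic variation on this union, although no $C^2$ curve meets it in positive length.

Two matters are not settled here. First, our construction uses compact exhaustions, and we make no claim of sufficiency for general Borel sets. Second, we have characterized the weaker property (e), in which only the upper derivative is infinite, for thin sets alone. For a general bounded σ-compact set, the martingale condition (b) is sufficient for (e), while the curve condition (f) is necessary but not sufficient.
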